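# Finding the largest bicluster in a noisy matrix by adaptive random projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bicluster of a matrix of symbols is a submatrix whose rows are all equal. Finding one of maximum area is **NP**-hard, and existing guarantees for random matrices need an implanted bicluster that stands out from its surroundings. We remove this requirement. Suppose that some entries of an $n\times m$ matrix are fixed in advance, and that every other entry, given the rest of the matrix, takes no value with probability above $1-\epsilon$. Let $h$ be the height (semi-ladder index) of the fixed part. We give a randomized algorithm that finds a largest bicluster exactly, in expected time $(n+m)^{O(h^2/\epsilon)}$. On every input its error probability is at most $2^{-(n+m)}$. One implant of any size and shape gives $h\le2$. Any number of consistent implants give $h\le4^d$ if each row and each column meets at most $d$ of them. The same algorithm solves Maximum Edge Biclique in the corresponding graph model. Under the randomized Exponential Time Hypothesis, the exponent for biclusters cannot be $o(1/\epsilon)$, and over unbounded alphabets it cannot be $o(h)$.

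## 1 Introduction

Biclustering looks for a group of objects that behave alike on a group of attributes, with neither group known beforehand. In gene expression analysis the objects are genes and the attributes are experimental conditions [7]. Such data is hard to model. A gene may belong to several modules, modules vary widely in size, and the background is neither homogeneous nor independent.

Lonardi, Szpankowski and Yang [14] formulated the problem for discretized data: find a submatrix of maximum area whose rows are equal. They proved it **NP**-hard by way of Maximum Edge Biclique [18]. The latter is even hard to approximate within $N^{1-\delta}$ on graphs with $N$ vertices, assuming the Small Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPP}$ [15]. They therefore considered a random matrix with one implanted bicluster, and searched it by projecting on random sets of columns. This is efficient when the implant occupies a constant fraction of the columns. For an $n\times n$ matrix over a fixed alphabet and an implant of side $n^{0.9}$, however, their bound on the number of iterations is $n^{\Omega(\log n)}$.

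Other guarantees use spectral and convex methods. A planted clique of size $\Omega(\sqrt n)$ can be recovered in polynomial time [1], also when edges outside it are deleted [10] or its position is chosen adversarially [9]. Ames and Vavasis [3] recover one planted biclique whose sides are proportional and of order at least $\sqrt n$, and Ames [2] recovers disjoint biclusters. Olanubi, Agar and Ames [16] allow many dense blocks, provided that the target is large enough and denser than all other blocks by a margin. Göbel, Ruff and Schiller [11] recover many overlapping cliques that are placed at random and exceed a size threshold. All these results identify a planted object of sufficient strength. For weaker ones, the planted clique conjecture suggests a hard phase.

We show that the problem of [14] has no such phase. An exact optimum can be found in expected polynomial time whatever the size of the implant. This remains true with any number of implants of bounded overlap, with ties between them, and with an otherwise arbitrary background in which each entry keeps a constant amount of unpredictability. In particular we obtain a polynomial smoothed bound in the spirit of [21]. To our knowledge, a guarantee for all sizes and shapes was not known even for one implant in a memoryless matrix.

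The starting point is an observation of [14] (see also [17]): the largest bicluster of a random matrix is very thin, and its area is of the order of the longer side of the matrix. This is also the area at which convex methods begin to see an implant. So an implant that is too small to be seen is too small to be optimal.

That observation alone does not give an exact algorithm, since there may be superpolynomially many maximal biclusters of nearly optimal area. Our main tool is an inequality that uses exact optimality. It shows that an adaptively chosen row or column belongs to the optimum with constant probability, until the optimum has been isolated. A convex program supplies the weights needed to start this process.

Several ingredients have earlier sources. Guessing a few vertices of the solution is used in [1, 19], and dual matrices of small norm in [3, 10]. Semi-ladders bound the number of rounds of the algorithms of Fabiański *et al.* [8]. Our convex program is related to rounding by conditioning on a few vertices, as in [5].

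Section 2 defines the model and states the results. Section 3 presents the algorithm and proves it correct on all inputs. Section 4 bounds its expected running time, and Section 5 discusses limitations. The lower bounds are proved in the Appendix.

## 2 Notations and problem definition

Let $X\in\Sigma^{n\times m}$ and $N=n+m$. We assume $N\ge3$. The alphabet $\Sigma$ is finite and may grow with $N$. A *bicluster* is a pair $(U,V)$ of a set of rows and a set of columns such that all rows in $U$ agree on $V$. Its *area* is $|U||V|$.

LARGEST BICLUSTER problem
**Instance:** A matrix $X\in\Sigma^{n\times m}$.
**Question:** Find a bicluster of maximum area.

We also use bipartite graphs on the same rows and columns. We write $\Gamma(T)$ for the set of common neighbors of $T$. A *biclique* is a pair $(U,V)$ with every row of $U$ adjacent to every column of $V$, and $A(G)$ is the maximum area of a biclique of $G$. The operator norm and the nuclear norm of a matrix are $\|\cdot\|$ and $\|\cdot\|_*$.

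A *semi-ladder* of length $\ell$ is a sequence $(i_1,j_1),\dots,(i_\ell,j_\ell)$ of non-edges such that $i_u$ is adjacent to $j_v$ whenever $v<u$. Its rows are distinct, and so are its columns. The *height* $\operatorname{ht}(G)$ is the maximum length of a semi-ladder, called the semi-ladder index in [8]. Reversing the sequence shows that the definition is symmetric in rows and columns.

**Lemma 1** *Let $I_0$ be a set of rows, let $j_1,j_2,\dots$ be columns, and put $I_u=I_{u-1}\cap\Gamma(j_u)$. Then $I_u\ne I_{u-1}$ for at most $\operatorname{ht}(G)$ indices $u$. The same holds with rows and columns exchanged.*

**Proof** For each such $u$ choose $i_u\in I_{u-1}\setminus I_u$. The pairs $(i_u,j_u)$ form a semi-ladder. □

A *skeleton* is a matrix $Y\in(\Sigma\cup\{*\})^{n\times m}$, where $*$ marks the entries left to chance. For $w\in\Sigma^m$, let $G_w(Y)$ be the graph that joins $i$ to $j$ when $Y_{ij}=w_j$. The height of $Y$ is $\max_w\operatorname{ht}(G_w(Y))$.

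**Definition** Let $h\ge1$ be an integer and $0<\epsilon\le1$. A random matrix $X$ is an *$(h,\epsilon)$-matrix* if there is a fixed skeleton $Y$ of height at most $h$ such that

- $X_{ij}=Y_{ij}$ whenever $Y_{ij}\ne*$, and
- $\mathsf{Pr}\{X_{ij}=\sigma\mid\text{all other entries}\}\le1-\epsilon$ for all $\sigma\in\Sigma$ whenever $Y_{ij}=*$.

A random bipartite graph $G$ is an *$(h,\epsilon)$-graph* if it always contains a fixed graph $F$ of height at most $h$, and every pair outside $F$ is a non-edge with probability at least $\epsilon$ given the state of all other pairs.

The noise condition holds for a memoryless source with $\epsilon=1-\max_\sigma p_\sigma$. It holds for Markov sources and Markov random fields whose local conditional probabilities are bounded away from one. It also holds when $|\Sigma|\ge2$ and an arbitrary matrix has each $*$ entry replaced, independently with probability $2\epsilon$, by a uniform symbol.

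**Theorem 1** *There is a randomized algorithm that, given only $X$, returns a largest bicluster with probability at least $1-2^{-N}$, for every $X$. On an $(h,\epsilon)$-matrix its expected running time is $N^{O(h^2/\epsilon)}$.*

**Theorem 2** *There is a randomized algorithm that, given only $G$, returns a biclique of area $A(G)$ with probability at least $1-Ne^{-N^2}$, for every $G$. On an $(h,\epsilon)$-graph its expected running time is $N^{O(h^2/\epsilon)}$.*

The constants in the exponents are absolute. Expectations are over both the input and the coins of the algorithm. By conditioning, the theorems also apply when the skeleton is drawn at random before the noise.

An *implant* is a rectangle of the skeleton whose rows all carry one string. The next proposition, proved in the Appendix, bounds the height of the usual implant models. In (a)–(c), all entries outside the implants are $*$.

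**Proposition 1**

(a) *One implant, or any number of implants with pairwise disjoint rows and pairwise disjoint columns, gives height at most $2$.*

(b) *Any number of implants that agree where they overlap give height at most $4^d$, if each row and each column meets at most $d$ of them.*

(c) *Any $K$ implants, each overwriting the previous ones, give height at most $2^K$.*

(d) *Let $F$ be a union of $K$ independent random bicliques, each containing every row with probability $\alpha$ and every column with probability $\beta$, independently. If $\alpha,\beta,K\alpha\beta\le N^{-\delta}$ for a fixed $\delta>0$, then $\operatorname{ht}(F)\le2^{6/\delta}$ with probability $1-o(1)$.*

In (d) a row may lie in polynomially many bicliques. In (b) it would not suffice to restrict only the rows, since every row of an arbitrary matrix could then be its own implant.

**Example 1** *Take a uniformly random binary $q\times q$ block with $q=\lfloor n^{0.1}\rfloor$, and border it with ones to obtain an $n\times n$ matrix. The border consists of two implants. With high probability the block has $n^{\Omega(\log n)}$ maximal all-ones submatrices. Each extends to a maximal bicluster of area $(1-o(1))n^2$. Thus listing the large maximal biclusters takes superpolynomial time, although Theorem 1 finds the optimum in expected polynomial time.*

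Both parameters must appear in the exponent. The randomized Exponential Time Hypothesis (ETH) states that 3SAT on $v$ variables has no bounded-error $2^{o(v)}$-time algorithm.

**Theorem 3** *Assume the randomized ETH, and let $f$ be any computable function. No algorithm solves* LARGEST BICLUSTER *with probability at least $0.9$ in expected time*

(a) *$f(\epsilon)N^{o(1/\epsilon)}$ on all binary $(1,\epsilon)$-matrices, or*

(b) *$f(h)N^{o(h)}$ on all $(h,1/2)$-matrices over arbitrary alphabets.*

We first reduce matrices to graphs.

**Proof of Theorem 1 from Theorem 2** For each row $i_0$, let $w$ be that row of $X$ and apply Theorem 2 to $G_w(X)$. Every biclique of this graph is a bicluster, and every bicluster containing $i_0$ is a biclique. The best of the $n$ answers is therefore optimal, except with probability $N^2e^{-N^2}\le2^{-N}$.

For the running time, condition on row $i_0$. Let $F$ be $G_w(Y)$ with $i_0$ joined to all columns. No semi-ladder of $F$ uses $i_0$, so $\operatorname{ht}(F)\le h$. A pair outside $F$ is either a fixed entry different from $w_j$, or a $*$ entry outside row $i_0$. In both cases it is a non-edge with conditional probability at least $\epsilon$. Hence $G_w(X)$ is an $(h,\epsilon)$-graph. □

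## 3 Randomized search

In this section $G$ is an arbitrary bipartite graph with at least one edge.

### 3.1 Adaptive projections

The search maintains a set $I$ of rows and a set $J$ of columns. A column of $J$ is *clean* if it is adjacent to all of $I$, and *dirty* otherwise. Clean and dirty rows of $I$ are defined symmetrically. Each step projects on one dirty row or column, as shown in Figure 1. If all dirty columns have weight zero, option (a) acts as option (b).

```
PROJECT(G, μ, L)
INPUT: μ is a nonnegative weight on the columns
       L is the maximum number of steps
1  I ← all rows;  J ← all columns
2  while (I, J) is not a biclique and fewer than L steps were made
3      do one of the following, each with probability 1/3
         (a) draw a dirty column j proportionally to μ;  I ← I ∩ Γ(j)
         (b) draw a dirty column j uniformly;            I ← I ∩ Γ(j)
         (c) draw a dirty row i uniformly;               J ← J ∩ Γ(i)
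4  if (I, J) is a biclique then return it, else return "cut off"
```

Figure 1: One run of adaptive projections

Every step shrinks $I$ or $J$. By Lemma 1, a run makes at most $2\operatorname{ht}(G)$ steps.

Let $(U,V)$ be a biclique with $r$ rows and $c$ columns. A *hint* for it is a weight $\mu$ on the columns, with values in $[0,1]$, such that the total weight is at most $32c$ and $\mu(V)\ge c/4$.

**Lemma 2** *If $rc=A(G)$ and $\mu$ is a hint for $(U,V)$, then with probability at least $768^{-L}$ a run either returns $(U,V)$ or is cut off.*

**Proof** Suppose that $U\subseteq I$, $V\subseteq J$, and $(I,J)$ is not a biclique. We show that the next step draws a member of $U\cup V$ with probability at least $1/768$. Such a step preserves both inclusions. A biclique containing $(U,V)$ equals $(U,V)$, so the lemma follows.

Write $|I|=xr$ and $|J|=yc$. The clean columns form a biclique with $I$, and the clean rows form a biclique with $J$. By optimality,

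$$\#\{\text{clean columns}\}\le c/x,\qquad\#\{\text{clean rows}\}\le r/y. \tag{1}$$

We distinguish three cases.

*Case $x\ge8$.* By (1), the dirty columns of $V$ have weight at least $c/4-c/8$. Option (a) therefore succeeds with probability at least $1/256$.

*Case $x<8$ and $y\le x$.* Here $x>1$, since otherwise $(I,J)=(U,V)$. By (1), at least $c(x-1)/x$ columns of $V$ are dirty. Only $c(y-1)\le c(x-1)$ columns of $J$ lie outside $V$. Option (b) succeeds with probability at least $1/(1+x)\ge1/9$.

*Case $x<8$ and $y>x$.* By (1), at least $r(1-1/y)>r(x-1)/x$ rows of $U$ are dirty. Only $r(x-1)$ rows of $I$ lie outside $U$. Option (c) succeeds with probability at least $1/(1+x)\ge1/9$.

The appropriate option is chosen with probability $1/3$. □

The lemma needs no gap between the optimum and its competitors. Given a hint, it yields a polynomial algorithm on every graph of logarithmic height.

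### 3.2 Computing a hint

Fix target dimensions $r,c$ and an integer $k$ with $r,c\ge2k$. A *seed* is a biclique $(R_0,C_0)$ with $k$ rows and $k$ columns such that the sets

$$P=\Gamma(C_0)\setminus R_0,\qquad Q=\Gamma(R_0)\setminus C_0$$

both have size at most $rc/k$. If $A(G)\le rc$, then every $k\times k$ biclique is a seed, because $(\Gamma(C_0),C_0)$ and $(R_0,\Gamma(R_0))$ are bicliques.

A *certificate of order $s$* for a seed consists of

- a weight $\mu_S:Q\to[0,1]$ of total at most $32c$, for each sequence $S\in P^s$;
- a weight $\nu_T:P\to[0,1]$ of total at most $r/32$, for each sequence $T$ of fewer than $s$ elements of $P$;
- a real matrix $B$ indexed by $P\times Q$, with $\|B\|\le\sqrt{rc}/(16s)$.

Its *quality* is the minimum of

$$\mu_S(j)+\sum_{u=1}^sB_{i_uj}+\frac2s\sum_{u=1}^s\nu_{(i_1,\dots,i_{u-1})}(i_u) \tag{2}$$

over all $S=(i_1,\dots,i_s)\in P^s$ and all $j\in Q$ adjacent to every $i_u$. An empty minimum is infinite.

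The certificates form a product of explicit bounded convex bodies, and quality is a minimum of $N^{O(s)}$ linear functions. The ellipsoid method [12] therefore finds a certificate of quality within $1/4$ of the best in time $N^{O(s)}$. We extend each $\mu_S$ by zero outside $Q$.

**Lemma 3** *Suppose an $r\times c$ biclique $(U,V)$ contains the seed. In any certificate of quality at least $3/4$, some $\mu_S$ is a hint for $(U,V)$.*

**Proof** Put $U'=U\setminus R_0\subseteq P$ and $V'=V\setminus C_0\subseteq Q$. Then $|U'|\ge r/2$ and $|V'|\ge c/2$. Average (2) over independent uniform $i_1,\dots,i_s\in U'$ and $j\in V'$.

The mean of each $B_{i_uj}$ is at most $\|B\|/\sqrt{|U'||V'|}\le1/(8s)$. The mean of each value of $\nu$ is at most $(r/32)/|U'|\le1/16$. So each of the last two terms of (2) contributes at most $1/8$, and the mean of $\mu_S(j)$ is at least $1/2$. For some $S$ we get $\mu_S(V')\ge|V'|/2\ge c/4$. □

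### 3.3 The algorithm

The algorithm lists the pairs $(r,c)$ with $1\le r\le n$ and $1\le c\le m$ in nonincreasing order of $rc$. It calls FIND (Figure 2) on each pair in turn and stops at the first biclique returned.

```
FIND(G, r, c)
OUTPUT: a biclique of area at least rc, or "none"
1   for stage k = 1, 2, ...
2       if min(r, c) < 2k then
            search for an r × c biclique by enumerating its smaller side;
            return it, or return "none"
3       list all seeds
4       if rc ≤ k² ln N then
            test (R, Γ(R)) for every seed and every R with R₀ ⊆ R ⊆ R₀ ∪ P;
            return one of area at least rc, or return "none"
5       for every seed, compute certificates of orders 1, ..., k
            and keep one of quality at least 3/4;
            if some seed has none, go to the next stage
6       L ← 2⌈k ln N⌉
7       for every weight μ_S of every kept certificate,
            make N² · 768^L runs of PROJECT(G, μ_S, L)
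8       if a run returned a biclique of area at least rc, return it
9       if a run was cut off, go to the next stage
10      return "none"
```

Figure 2: Testing one pair of dimensions

There are at most $N^{2k}$ seeds, and in line 4 we have $|P|\le k\ln N$. Hence stage $k$ takes time at most $N^{\kappa k}$, for an absolute constant $\kappa\ge1$. Here a draw from an explicit rational distribution counts as polynomial time. Line 2 ensures that there are at most $N$ stages.

**Lemma 4** *On every graph, with probability at least $1-Ne^{-N^2}$, the algorithm returns a biclique of area $A(G)$ and makes no call with $rc<A(G)$.*

**Proof** Fix an optimal biclique $(U,V)$, of dimensions $r\times c$. The call on $(r,c)$ and all earlier calls have targets at least $A(G)$. Any biclique they return is optimal. It remains to bound the probability that FIND$(G,r,c)$ returns "none".

This cannot happen in line 2. In a stage that passes line 2, choose a $k\times k$ biclique inside $(U,V)$. It is a seed and $R_0\subseteq U\subseteq R_0\cup P$, so "none" cannot be returned in line 4.

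If line 7 is reached, Lemma 3 shows that one of the weights is a hint for $(U,V)$. By Lemma 2, line 10 is then reached with probability at most

$$(1-768^{-L})^{N^2768^L}\le e^{-N^2}.$$

Summing over the stages proves the claim. □

## 4 Statistical analysis

Now let $G$ be an $(h,\epsilon)$-graph with fixed part $F$. A stage can fail to terminate for two reasons only: a run is too long, or a seed has no good certificate. We show that both are very unlikely once $k$ is a large multiple of $h^2/\epsilon$.

The first lemma shows that noise increases the height to at most $O((h/\epsilon)\log N)$.

**Lemma 5** *For $\ell\ge2h$, we have $\mathsf{Pr}\{\operatorname{ht}(G)\ge\ell\}\le N^{2\ell}e^{-\epsilon\ell^2/(4h)}$.*

**Proof** Fix a sequence $(i_1,j_1),\dots,(i_\ell,j_\ell)$ of pairs outside $F$, with distinct rows and distinct columns. Join two indices $v<u$ when $(i_u,j_v)\in F$. A clique on $h+1$ indices would be a semi-ladder of $F$, so there is none. By Turán's theorem, at least

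$$\binom\ell2-\left(1-\frac1h\right)\frac{\ell^2}2\ge\frac{\ell^2}{4h}$$

of the pairs $(i_u,j_v)$ with $v<u$ lie outside $F$. For the sequence to be a semi-ladder of $G$, all of them must be edges. Revealing them one at a time bounds this probability by $(1-\epsilon)^{\ell^2/(4h)}$. There are at most $N^{2\ell}$ sequences. □

We turn to certificates. Call a matrix $B$ on $P\times Q$ *dominating* for a seed if

$$B_{ij}\ge0\text{ on }F,\qquad B_{ij}\ge1\text{ on }G\setminus F,\qquad\|B\|\le\frac{\sqrt{rc}}{32h}.$$

No lower bound is imposed on the non-edges of $G$. The algorithm does not know $F$, which serves only to prove that a good certificate exists.

**Lemma 6** *If $A(G)\le rc$ and a seed has a dominating matrix $B$, then it has a certificate of order $s=2h$ and quality at least $1$.*

**Proof** For a sequence $T$ of rows, let $W(T)$ be the set of columns of $Q$ adjacent in $F$ to all of $T$. For the empty sequence this is $Q$. Call $T$ *wide* if $|W(T)|>32c$.

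Let $\mu_S$ be the indicator of $W(S)$ if $S$ is not wide, and zero otherwise. If $T$ is wide, let $\nu_T$ be the indicator of the rows of $P$ adjacent in $F$ to all of $W(T)$. Otherwise let $\nu_T=0$. These rows form a biclique of $G$ with $W(T)$, so there are at most $rc/(32c)=r/32$ of them. Together with $B$, this defines a certificate.

Let $j$ be adjacent in $G$ to all rows of $S=(i_1,\dots,i_s)$. Every summand in (2) is nonnegative. If $j\notin W(S)$, then some $(i_u,j)$ lies in $G\setminus F$ and $B_{i_uj}\ge1$. If $j\in W(S)$ and $S$ is not wide, then $\mu_S(j)=1$.

In the remaining case $S$ is wide, and so are all its prefixes. By Lemma 1 applied to $F$, we have $W(i_1,\dots,i_u)=W(i_1,\dots,i_{u-1})$ for at least $s-h=s/2$ indices $u$. For each of them $\nu_{(i_1,\dots,i_{u-1})}(i_u)=1$. The last term of (2) is then at least $1$. □

To construct dominating matrices we use two published inequalities.

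- (Seginer [20]) There is an absolute constant $K_0$ with the following property. For a matrix with i.i.d. centered entries, the expected operator norm is at most $K_0$ times the sum of the expected maximum Euclidean norm of a row and that of a column.
- (Boucheron, Lugosi and Massart [4, Corollary 3]) Let $\Psi$ be a function of independent variables $\xi_e$, and let $\Psi^{(e)}$ be its value after resampling $\xi_e$. If $\mathbf E[\sum_e(\Psi-\Psi^{(e)})_+^2\mid\xi]\le v$ almost surely, then $\mathsf{Pr}\{\Psi>\mathbf E\Psi+y\}\le e^{-y^2/(4v)}$ for $y>0$.

**Lemma 7** *Let $\lambda$ be a sufficiently large absolute constant and $k\ge\lambda h^2/\epsilon$. The probability that some seed of stage $k$, for some $(r,c)$ with $rc>k^2\ln N$, has no dominating matrix is at most $N^{2k+2-\lambda k/2^{14}}$.*

**Proof** Fix $r,c$ and sets $R_0,C_0$ of size $k$. Condition on all pairs that meet $R_0$ or $C_0$. This determines $P$, $Q$, and whether $(R_0,C_0)$ is a seed. Assume that it is, and that $P$ and $Q$ are nonempty, since otherwise there is nothing to prove.

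*Coupling.* Reveal the pairs $e\in(P\times Q)\setminus F$ one at a time. Each is a non-edge with some conditional probability $q_e\ge\epsilon$. If it is a non-edge, set $\xi_e=1$ with probability $\epsilon/q_e$, using a fresh coin. In all other cases set $\xi_e=0$. The $\xi_e$ are independent Bernoulli variables of mean $\epsilon$, and they vanish on the edges of $G$.

Put $Z_e=1-\xi_e/\epsilon$ outside $F$ and $Z_e=0$ on $F$. Any matrix $B\ge Z$ satisfies the two entrywise conditions for a dominating matrix. By the minimax theorem,

$$\Psi:=\min_{B\ge Z}\|B\|=\max\{\langle M,Z\rangle:\ M\ge0,\ \|M\|_*\le1\},$$

where matrix inequalities are entrywise. It suffices to show that $\Psi\le\sqrt{rc}/(32h)$.

*Expectation.* Let $D=\max(|P|,|Q|)\le\min(N,rc/k)$. Let $\tilde Z$ be a $D\times D$ matrix of independent copies of $1-\xi/\epsilon$, where $\xi$ is Bernoulli of mean $\epsilon$. By Jensen's inequality, $\mathbf E\Psi\le\mathbf E\|Z\|\le\mathbf E\|\tilde Z\|$.

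The squared norm of a row or column of $\tilde Z$ is at most $D+b/\epsilon^2$, where $b$ is binomial with parameters $D$ and $\epsilon$. Since $\mathbf Ee^b\le e^{2\epsilon D}$, the maximum of $D$ such variables has expectation at most $2\epsilon D+\ln D$. Using Seginer's bound, $\ln N<rc/k^2$ and $k\epsilon\ge1$, we obtain

$$\mathbf E\Psi\le2K_0\sqrt{\frac{3D}\epsilon+\frac{\ln N}{\epsilon^2}}\le4K_0\sqrt{\frac{rc}{k\epsilon}}\le\frac{\sqrt{rc}}{64h},$$

provided that $\sqrt\lambda\ge256K_0$.

*Upper tail.* Let $M$ attain the maximum for the given $\xi$. If $\xi_e$ is replaced by an independent copy $\xi'_e$, then $\Psi-\Psi^{(e)}\le M_e\xi'_e/\epsilon$, because $M_e\ge0$. Consequently

$$\mathbf E\Big[\sum_e(\Psi-\Psi^{(e)})_+^2\ \Big|\ \xi\Big]\le\frac1\epsilon\sum_eM_e^2\le\frac{\|M\|_*^2}\epsilon\le\frac1\epsilon.$$

Taking $y=\sqrt{rc}/(64h)$ gives

$$\mathsf{Pr}\Big\{\Psi>\frac{\sqrt{rc}}{32h}\Big\}\le\exp\Big(-\frac{\epsilon rc}{2^{14}h^2}\Big)\le N^{-\lambda k/2^{14}}.$$

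There are at most $N^{2k+2}$ choices of $r,c,R_0,C_0$. □

**Proof of Theorem 2** Lemma 4 gives the error probability. For the running time, put $k_0=\lceil\lambda h^2/\epsilon\rceil$. For $k\ge k_0$, let $\mathcal B_k$ be the event that $\operatorname{ht}(G)\ge\lceil k\ln N\rceil$ or that the event of Lemma 7 occurs. By Lemmas 5 and 7, a large enough absolute constant $\lambda$ gives

$$\mathsf{Pr}\{\mathcal B_k\}\le N^{(2-\lambda/4)k}+N^{2k+2-\lambda k/2^{14}}\le N^{-3\kappa k}.$$

Consider a call with $rc\ge A(G)$ that reaches stage $k\ge k_0$, and suppose that $\mathcal B_k$ does not occur. If the stage gets past line 4, then by Lemma 6 every seed has a certificate of order $2h\le k$ and quality at least $1$. So line 5 succeeds. No run is cut off, since $2\operatorname{ht}(G)<L$. Thus the call terminates in this stage.

The expected total cost of the calls with $rc\ge A(G)$ is therefore at most

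$$N^2\Big(\sum_{k\le k_0}N^{\kappa k}+\sum_{k\ge k_0}N^{\kappa(k+1)}\,\mathsf{Pr}\{\mathcal B_k\}\Big)=N^{O(h^2/\epsilon)}.$$

By Lemma 4, other calls occur with probability at most $Ne^{-N^2}$. Together they cost at most $N^{\kappa N+3}$, so they add $O(1)$ to the expectation. □

## 5 Concluding remarks

The algorithm finds the optimum, which need not be an implant. It does not promise to recover an implant of smaller area. The choice of objective also matters. Finding the largest *square* bicluster of a binary $(2,1/2)$-matrix would detect a planted biclique of side $n^{1/2-\delta}$, a task conjectured to need superpolynomial time.

Our biclusters are exact, and the skeleton is chosen before the noise. We have not optimized the constants, and the algorithm as stated is not meant for practical use. For fixed $h$, Theorem 3 shows that the exponent $\Theta(1/\epsilon)$ is the right one under the randomized ETH. For fixed $\epsilon$, a gap between $h$ and $h^2$ remains.

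## Appendix

### Proof of Proposition 1

(a) Each $G_w(Y)$ is a union of vertex-disjoint bicliques. In a semi-ladder of length three, the path $i_2,j_1,i_3,j_2$ would lie in one of them. This would make $(i_2,j_2)$ an edge.

(b) We use a classical coloring argument, going back to Hansel [13]. Suppose that a family of bicliques covers the edges $(i_u,j_v)$, $v<u$, of a semi-ladder. Let $x_u$ be the number of members containing $i_u$ plus the number containing $j_u$. Color the members red or blue, uniformly and independently.

Let $E_u$ be the event that all members containing $i_u$ are red and all members containing $j_u$ are blue. No member contains both, so $E_u$ has probability $2^{-x_u}$. For $v<u$ some member contains both $i_u$ and $j_v$, so $E_u$ and $E_v$ are disjoint. Hence

$$\sum_{u=1}^\ell2^{-x_u}\le1. \tag{3}$$

Each implant contributes one biclique to $G_w(Y)$. Thus $x_u\le2d$, and $\ell\le4^d$.

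(c) A row of $Y$ is determined by the set of implants that meet it, so $Y$ has at most $2^K$ distinct rows. The rows of a semi-ladder have distinct neighborhoods.

(d) Let $\ell=\lfloor2^{6/\delta}\rfloor+1$. Given a semi-ladder of length $\ell$, choose a minimal subfamily of the $K$ bicliques that covers its edges $(i_u,j_v)$, $v<u$. It has at most $\ell^2$ members. Suppose that member $t$ contains $a_t\ge1$ rows and $b_t\ge1$ columns of the semi-ladder. By (3) and convexity,

$$\sum_t(a_t+b_t)=\sum_ux_u\ge\ell\log_2\ell.$$

Also $K\alpha^{a_t}\beta^{b_t}\le N^{-\delta(a_t+b_t-1)}\le N^{-\delta(a_t+b_t)/2}$. There are $O_\delta(1)$ possible incidence patterns. A union bound shows that such a semi-ladder exists with probability at most

$$O_\delta(1)\,N^{2\ell-(\delta/2)\ell\log_2\ell}=O_\delta(N^{-\ell}).\qquad□$$

### Proof of Theorem 3

Under the randomized ETH, no bounded-error algorithm decides in time $f(k)q^{o(k)}$ whether a graph $H$ on $q$ vertices has a $k$-clique. This follows from the deterministic reduction of [6]. We may assume that $k$ is large. Expected time bounds become worst-case bounds by stopping after a constant multiple of the expectation.

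**(a)** Add isolated vertices so that $q\ge k^4$, and put $\epsilon=2/(2k+1)$. The rows are the vertices of $H$. For each pair of vertices $\{\alpha,\beta\}$, create two binary columns as follows.

- If the pair is an edge, one column has zeros exactly at $\alpha$ and $\beta$, and the other has no zeros.
- Otherwise, one column has a single zero at $\alpha$, and the other has a single zero at $\beta$.

Repeat each column $q^8$ times, so that $m=q^9(q-1)$. Flip every entry independently with probability $\epsilon$. The result is a $(1,\epsilon)$-matrix whose skeleton consists only of $*$ entries.

Let $S$ be a set of $s\ge1$ rows. A column that originally had $z$ zeros in $S$ becomes constant on $S$ with probability

$$p_z=\epsilon^z(1-\epsilon)^{s-z}+(1-\epsilon)^z\epsilon^{s-z}\le p_0.$$

Let $g(S)$ be $s$ times the expected fraction of columns constant on $S$. By Hoeffding's inequality, with probability at least $1-2^{q+1}e^{-2q(q-1)}$ every such fraction is within $q^{-4}$ of its expectation. In that event, for every $S$, the largest area with row set $S$ differs from $mg(S)$ by at most $mq^{-3}$.

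We first show that the optimum has $k$ rows. Put $\varphi(s)=s(1-\epsilon)^s$. This sequence increases up to $s=k$ and then decreases. We have $\varphi(k)=\Theta(k)$ and

$$\frac{\varphi(k\pm1)}{\varphi(k)}=1-\frac1{2k^2\pm k}.$$

Now $g(S)\le\varphi(s)+s\epsilon^s$. The second term is $O(k^{-3})$ for $s\ge3$, while $g(S)\le2$ for $s\le2$. Hence $g(S)\le\varphi(k)-\Omega(1/k)$ whenever $s\ne k$. If $s=k$, at most a fraction $2k/q$ of the vertex pairs meet $S$, so $g(S)\ge\varphi(k)-2/k^2$. The largest bicluster therefore has exactly $k$ rows.

Let $|S|=k$. The two columns of a vertex pair have total probability $2p_0$ of being constant if the pair misses $S$, and $p_0+p_1$ if it meets $S$ once. A pair inside $S$ contributes $p_0+p_2$ if it is an edge, and $2p_1$ otherwise. Moreover,

$$p_0-2p_1+p_2=(1-2\epsilon)^2\big((1-\epsilon)^{k-2}+\epsilon^{k-2}\big)=\Omega(1).$$

So $g(S)$ is an affine function of the number of edges inside $S$, with slope $\Omega(k/q^2)$. This exceeds $2q^{-3}$. The rows of a largest bicluster thus form a densest $k$-vertex subgraph of $H$. Since $N=q^{O(1)}$ and $1/\epsilon=k+1/2$, part (a) follows.

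**(b)** Choose an odd prime $p$ with $q^{1/k}\le p\le4q^{1/k}$. Identify the vertices of $H$ with distinct elements of $\mathbb F_{p^k}$, and regard $\gamma(\alpha)=(\alpha,\alpha^2)$ as a vector of $\mathbb F_p^{2k}$. Since $p$ is odd, the sum $\gamma(\alpha)+\gamma(\beta)$ determines the multiset $\{\alpha,\beta\}$.

Let $E=\mathbb F_p^k\times\mathbb F_p^{2k}$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb F_p^k$. Define $\psi:E\to\mathbb Z$ by

- $\psi(e_u,\gamma(\alpha))=1$ for every $u$ and every vertex $\alpha$;
- $\psi(e_u+e_v,\gamma(\alpha)+\gamma(\beta))=1$ for all $u<v$ and every edge $\{\alpha,\beta\}$;
- $\psi(0,b)=-|E|$ for $b\ne0$;
- $\psi=0$ elsewhere.

For a subspace $W$, write $\psi(W)=\sum_{x\in W}\psi(x)$. If $W$ contains some $(0,b)$ with $b\ne0$, then $\psi(W)<0$. Otherwise $W$ has at most one vector with each first component, and so $\psi(W)\le k+\binom k2$. Equality forces $W$ to contain vectors $(e_u,\gamma(\alpha_u))$ whose pairwise sums encode edges, and then the $\alpha_u$ form a clique. Conversely, the span of these vectors for a clique attains equality. Thus $\max_W\psi(W)$ determines whether $H$ has a $k$-clique.

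We now build a graph $F$. It has one row for each $x\in E$. For each $y\in E$ it has

$$\Lambda+\sum_{x\in E}\psi(x)\big(p\cdot\mathbf 1[\langle x,y\rangle=0]-1\big)$$

columns labeled $y$, where $\Lambda=p|E|^2$ makes this number positive. Row $x$ is adjacent to a column labeled $y$ when $\langle x,y\rangle=0$. The inner products along a semi-ladder form a triangular matrix with nonzero diagonal, so $\operatorname{ht}(F)\le\dim E=3k$.

Every biclique is contained in one with row set a subspace $W$ and with all the columns labeled by $W^\perp$. The sum of $p\cdot\mathbf 1[\langle x,y\rangle=0]-1$ over $y\in W^\perp$ is $(p-1)|W^\perp|$ if $x\in W$, and zero otherwise. Since $|W||W^\perp|=|E|$, this biclique has area

$$|E|\big(\Lambda+(p-1)\psi(W)\big).$$

So $A(F)$ determines $\max_W\psi(W)$.

Finally we pass to a matrix, using private symbols as in [14]. Write $1$ on the edges of $F$. On each non-edge, write one of two symbols private to that entry, chosen by a fair coin. The skeleton is $1$ on the edges and $*$ elsewhere. Each $G_w(Y)$ arises from $F$ by deleting all edges at some columns. Only the last column of a semi-ladder can be isolated, so the skeleton has height at most $3k+1$. We have obtained a $(3k+1,1/2)$-matrix.

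Its biclusters with at least two rows are bicliques of $F$, and every biclique is a bicluster. A single row has area at most $m$, which is the area of the biclique with $W=\{0\}$. The largest bicluster therefore has area $A(F)$. Since $N=p^{O(k)}=2^{O(k)}q^{O(1)}$, an algorithm as in (b) would decide the clique problem in time $f'(k)q^{o(k)}$ for a computable $f'$. □
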